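# Exponential Cancellation in Reusable Rounding for Quantized Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing up/down rounding decisions jointly lets their errors cancel in a matrix product. For a well-conditioned weight block with $K$ balanced rows and rank $r$, known general guarantees reduce the squared error by a factor of order $r/K$. This is the best possible guarantee when all grid steps are equal. We prove that once the steps and offsets are mildly random, the optimal factor is $\exp(-\Theta(K/r))$. The weights remain deterministic, and the constants do not depend on $K$ or $r$.

The bound holds for the whole error second moment. One rounded activation row therefore serves any number of output blocks, and the remaining directions stay within a constant factor of the dither scale. This yields necessary and sufficient conditions for reusable rounding of an arbitrary family of blocks, up to constants in the exponent and in the number of outlier channels. For static rounding under an incoherent metric with eigenvalues $i^{-\alpha}$, the optimal error is $\Theta(K^{1-\alpha})$ for every $\alpha>0$.

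The main tool is a comparison theorem valid for every convex loss. Choosing between two random levels is at least as powerful as making small continuous corrections, online, on a random subset of the coordinates. The results concern attainable error; the rounding rule is not claimed to be efficient.

## 1. Introduction

A row of $K$ scalars has $2^K$ up/down rounding patterns, but those patterns may give very few distinct products. Take the one-column block $W=K^{-1/2}(1,\dots,1)^\top$ and the integer grid. Every rounded product lies in $K^{-1/2}\mathbb Z$. For uniform offsets, the best mean squared error is therefore $1/(12K)$, against $1/12$ for independent dither. Now draw each grid step independently from $[1/2,1]$. The $2^K$ products become distinct, and the best error falls exponentially in $K$, as it does for random subset sums [2].

Sao, Miniskar, Valero-Lara, Teranishi, and Seal [1] study such cancellation for general blocks. For balanced rows, their certificate is $3r/K$ times the dither scale, and it uses a separate rounded row for each block. They leave reuse as their central open problem: which families of blocks can share one rounded row? Their small-instance enumerations also show optima well below the certificate.

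We ask how much cancellation is available and when it can be shared. The difficulty is that the weights are given. Exponentially small discrepancy is known when all $Kr$ matrix entries are random, and for specially structured matrices (Section 7). A quantizer has only two parameters per coordinate, a step and an offset, and neither changes the direction of a weight row.

We show that randomness in these two parameters suffices. Let $P$ be any orthogonal projection on $\mathbb R^K$ whose diagonal entries, called *leverage scores*, are at most $\ell$. There is an up/down rounding rule whose error vector $e$ satisfies

$$
\mathbb E[ee^\top]\preceq C\big[(I-P)+\exp(-c/\ell)\,P\big].\tag{1}
$$

The Gram–Schmidt walk gives (1) with $\ell$ in place of $\exp(-c/\ell)$ [3, 4]. To our knowledge, no better dependence was known for a general projection. When $P$ has rank $r$ and $\ell=O(r/K)$, the exponent in (1) is optimal up to a constant factor.

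**Contributions.**

1. **Comparison.** For every convex loss, the expected optimum over rounding patterns is at most the value of a continuous online control problem (Theorem 3.3).
2. **Exponential cancellation.** We prove (1) and a version for nested projections (Theorem 4.4), together with a lower bound for all rules (Lemma 2.2).
3. **Dynamic reuse.** Up to constants and outlier channels, one rounded row reaches relative error $\varepsilon^{\Theta(1)}$ on every block exactly when the blocks lie near a common subspace of dimension $O(K/\log(1/\varepsilon))$ (Theorem 5.2).
4. **Static rounding.** We determine the optimal error for incoherent power-law spectra, and its exponent for geometric spectra. For general spectra, we attain the reverse water-filling bound with an explicit loss in rate (Section 6).

**Organization.** Section 2 defines the model and the lower bound. Section 3 proves the comparison theorem, and Section 4 constructs the control strategy. Sections 5 and 6 treat dynamic and static rounding. Sections 7 and 8 discuss earlier work and remaining questions.

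## 2. Smoothed rounding choices

We describe each coordinate by the two errors it can produce. We then give two reference scales: the error of independent noise, and an error that no rule can beat.

### 2.1 Adjacent-level pairs

Rounding coordinate $k$ down gives error $a_k\le0$, and rounding it up gives error $b_k\ge0$. We normalize the gaps so that $b_k-a_k\le1$. The admissible error vectors form the set

$$
\mathcal E=\{a_1,b_1\}\times\dots\times\{a_K,b_K\}.
$$

**Definition 2.1 (Smoothed pairs).** The pairs $(a_k,b_k)$ are *$(\sigma,\rho)$-smoothed* if they are independent and, for each $k$, the law of $(a_k,b_k)$ is at least $\rho>0$ times the uniform law on a square $I_k^-\times I_k^+$ of side $\sigma>0$.

We assume this throughout. The letters $c$ and $C$ denote positive constants depending only on $\sigma$ and $\rho$. A *rule* observes the pairs and selects $e\in\mathcal E$, possibly at random. Expectations cover both the pairs and the rule. Unmarked norms are Euclidean or operator norms, and logarithms are natural.

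**Running example.** Draw the step $d_k$ uniformly from $[1/2,1]$ and the offset fraction $\theta_k$ uniformly from $[0,1]$, all independently. The offset may come from a random input, or from a random zero-point applied to a fixed input. Then

$$
(a_k,b_k)=(-\theta_kd_k,\ (1-\theta_k)d_k)
$$

has density $2/(b-a)\ge2$ on its support. The square $[-\frac12,-\frac14]\times[\frac14,\frac12]$ gives $\sigma=1/4$ and $\rho=1/8$. Each of $a_k$ and $b_k$ has density at most $2$.

### 2.2 The dither and entropy references

For a block $W$ with $K$ rows, independent subtractive dither has expected squared error $\frac1{12}\sum_k\mathbb E(b_k-a_k)^2\|W_{k,:}\|^2$. For smoothed pairs, this is within a constant factor of $\|W\|_F^2$.

The second reference is reverse water-filling. Let $M\succeq0$ be nonzero, with eigenvalues $\lambda_1\ge\dots\ge\lambda_K$. For a rate $R>0$, define

$$
\mathcal D_M(R)=\sum_i\min(\lambda_i,\tau),\qquad\text{where }\tau\text{ solves }\sum_i\log_+(\lambda_i/\tau)=RK.
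$$

For a projection $P$ of rank $r$, this is $\mathcal D_P(R)=r\exp(-RK/r)$. The standard entropy argument turns this quantity into a lower bound.

**Lemma 2.2 (Entropy reference).** *Suppose every $a_k$ and every $b_k$ has density at most $B$. Put $R_B=2+\log(8\pi B^2)$. Then every rule satisfies $\mathbb E[e^\top Me]\ge\mathcal D_M(R_B)$.*

*Proof.* Each of the $2^K$ fixed patterns has an error density at most $B^K$. The selected error therefore has density at most $(2B)^K$, and its differential entropy is at least $-K\log(2B)$. Let $\Sigma=\mathbb E[ee^\top]$. Since Gaussians maximize entropy,

$$
-\log\det\Sigma\le(R_B-1)K.
$$

Let $s_i$ be the diagonal entries of $\Sigma$ in an eigenbasis of $M$, and put $t_i=\min(s_i,1)$. Hadamard's inequality and $\operatorname{tr}\Sigma\le K$ give

$$
\sum_i\log(1/t_i)\le-\log\det\Sigma+\sum_i\log_+s_i\le R_BK.
$$

Let $\tau$ be the water level at rate $R_B$. Minimization over $t_i\in(0,1]$ shows that

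$$
\lambda_it_i+\tau\log(1/t_i)\ge\min(\lambda_i,\tau)+\tau\log_+(\lambda_i/\tau).
$$

Summing gives $\operatorname{tr}(M\Sigma)\ge\sum_i\lambda_it_i\ge\mathcal D_M(R_B)$. ∎

## 3. From two-level choices to continuous corrections

After we minimize over the other decisions, the loss is no longer convex in a given coordinate. It is a lower envelope of exponentially many convex functions. We compare two ways of improving such an envelope, with a constant that does not depend on the number of functions.

### 3.1 Envelopes of convex functions

Put $\eta_0=\sigma/136$. For convex functions $f_1,\dots,f_m$ on $\mathbb R$ and a compact interval $S$, define

$$
f=\min_if_i,\qquad f^S=\min_i\Big[(1-\eta_0)f_i+\eta_0\min_Sf_i\Big].
$$

The second expression describes a player who first commits to an index. With probability $\eta_0$, the player may then move anywhere in $S$. The next lemma bounds the value of this privilege by the value of a second random sample.

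**Lemma 3.1 (Envelope inequality).** *If $X$ and $X'$ are independent and uniform on an interval $S$ of positive length, then*

$$
\mathbb E[f(X)-f^S(X)]\le34\eta_0\,\mathbb E|f(X)-f(X')|.
$$

*Proof.* Subtract a constant so that zero is a median of $f(X)$. A median minimizes mean absolute deviation, so $\mathbb E|f(X)|\le\mathbb E|f(X)-f(X')|$.

For $x\in S$, let $i$ be the first index attaining $f^S(x)$, and let $x_i$ minimize $f_i$ on $S$. Put $D(x)=f(x)-f_i(x_i)$. From $f_i(x)\ge f(x)$ we obtain

$$
f(x)-f^S(x)\le\eta_0D(x).
$$

From $f^S(x)\le f(x)$ and $\eta_0\le1/2$ we obtain

$$
0\le f_i(x)-f_i(x_i)\le2D(x).\tag{2}
$$

It remains to prove $\mathbb ED(X)\le34\,\mathbb E|f(X)|$.

Call $x$ *deep* if $D(x)>4|f(x)|$. Points that are not deep contribute at most $4\,\mathbb E|f(X)|$. At a deep point, $f_i(x_i)\le-\frac34D(x)$. By convexity and (2), the first eighth of the segment from $x_i$ to $x$ satisfies $f\le f_i\le-D(x)/2$.

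Fix $s>0$. The set $\{t\in S:f(t)<-s/2\}$ is a finite union of disjoint intervals. If $x$ is deep and $D(x)>s$, its eighth-segment lies in one component $Z$ of this set. Then $x$ is within distance $7|Z|$ of $Z$. Hence

$$
\Pr[X\text{ is deep and }D(X)>s]\le15\Pr[f(X)<-s/2].
$$

Integrating over $s$ bounds the contribution of deep points by $30\,\mathbb E|f(X)|$. ∎

The two rounding levels lie in different intervals, so they are not two samples from one law. The triangle inequality handles this difference.

**Lemma 3.2 (Replacing one pair).** *For each $k$ there is a random triple $(\xi_k,S_k,m_k)$, where $S_k\subseteq[-1,1]$ is a compact interval containing $\xi_k$ and $m_k\in\{0,1\}$, with the following properties.*

1. *For every finite family of convex functions, $\mathbb E\min\{f(a_k),f(b_k)\}\le\mathbb Ef^{S_k}(\xi_k)$.*
2. *$\Pr[m_k=1]=\rho/2$ and $\mathbb E[\xi_k\mid m_k]=0$.*
3. *If $m_k=1$, then $[\xi_k-\sigma/4,\ \xi_k+\sigma/4]\subseteq S_k$.*

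*Proof.* Drop the index $k$. The law of $(a,b)$ is a mixture of the uniform law on $I^-\times I^+$, with weight $\rho$, and a residual law.

On the residual component, choose $\xi\in\{a,b\}$ with conditional mean zero. Set $S=\{\xi\}$ and $m=0$. Then $f^S(\xi)=f(\xi)\ge\min\{f(a),f(b)\}$.

On the uniform component, let $\bar a$ and $\bar b$ be the midpoints of the two intervals. They satisfy $\bar a\le-\sigma/2$, $\bar b\ge\sigma/2$, and $\bar b-\bar a\le1$. Put $\omega=\bar b/(\bar b-\bar a)$, so that $\min(\omega,1-\omega)\ge\sigma/2$. Take $(\xi,S)=(a,I^-)$ with probability $\omega$, and $(\xi,S)=(b,I^+)$ otherwise. Let $m$ indicate that $\xi$ lies in the middle half of $S$. Since $\omega\bar a+(1-\omega)\bar b=0$, properties 2 and 3 follow.

Still on this component, write $\Delta=\mathbb E|f(a)-f(b)|$. Then

$$
\mathbb Ef(\xi)-\mathbb E\min\{f(a),f(b)\}\ge\frac\sigma2\,\Delta.
$$

Here $a$ and $b$ are independent. An independent copy $a'$ of $a$ therefore satisfies $\mathbb E|f(a)-f(a')|\le2\Delta$, and the same holds for $b$. Lemma 3.1 gives

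$$
\mathbb Ef(\xi)-\mathbb Ef^S(\xi)\le68\eta_0\Delta=\frac\sigma2\,\Delta.
$$

These two inequalities prove property 1. ∎

### 3.2 The comparison theorem

Set

$$
\eta=\rho\eta_0/2,\qquad\beta=\sigma/6,\qquad\gamma=\sqrt{\pi/2}.
$$

Let $g\sim N(0,I_K)$. Let $\delta_1,\dots,\delta_K$ be independent Bernoulli($\eta$) coins, also independent of $g$.

A *correction strategy* first orders the coordinates. The order may be random but must be independent of $g$ and the coins. The strategy then chooses corrections satisfying

$$
|y_k|\le\beta\delta_k.
$$

Each $y_k$ may depend on the order, all of $g$, and the coins up to and including $\delta_k$. It may not depend on later coins.

**Theorem 3.3 (Comparison).** *For every convex $F:\mathbb R^K\to\mathbb R$ and every correction strategy,*

$$
\mathbb E\min_{e\in\mathcal E}F(e)\le\mathbb EF\big(\gamma(g+y)\big).
$$

*Proof.* By conditioning and relabeling, assume the order is $1,\dots,K$. Draw the triples of Lemma 3.2 independently of one another and of the pairs.

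Consider a player who sees all the triples and starts at $\xi$. At step $k$, an independent Bernoulli($\eta_0$) coin $\kappa_k$ is revealed. If $\kappa_k=1$, the player may move coordinate $k$ anywhere in $S_k$. The final loss is $F$. The optimal expected losses are given by $F_K=F$ and

$$
F_{k-1}(e)=(1-\eta_0)F_k(e)+\eta_0\min_{t\in S_k}F_k(e_1,\dots,e_{k-1},t,e_{k+1},\dots,e_K).
$$

Partial minimization preserves convexity. Thus $F_k$ is a convex function determined by $S_{k+1},\dots,S_K$.

We replace the pairs one at a time, as in Lindeberg's method. Define

$$
\Phi_k=\mathbb E\min_{e_j\in\{a_j,b_j\},\ j\le k}F_k(e_1,\dots,e_k,\xi_{k+1},\dots,\xi_K).
$$

Condition on the pairs before $k$ and the triples after $k$. The $2^{k-1}$ earlier patterns give a fixed family of convex functions of coordinate $k$. Property 1 of Lemma 3.2 then says precisely that $\Phi_k\le\Phi_{k-1}$. Consequently,

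$$
\mathbb E\min_{e\in\mathcal E}F(e)=\Phi_K\le\Phi_0=\mathbb EF_0(\xi).
$$

The right side is at most the expected loss of any legal play. We construct one from the given strategy.

Given the triples, draw independent signs $s_k$ with means $\xi_k$. Put $g_k=s_k|g_k'|$, with fresh standard Gaussians $g_k'$. Conditional on $(m_k)_k$, the signs are independent and fair by property 2. Hence $g$ is standard Gaussian and independent of $(m_k,\kappa_k)_k$. With $\delta_k=m_k\kappa_k$, the pair $(g,\delta)$ has the required law.

Let $\mathcal G$ be generated by the triples and the coins $\kappa$, and define

$$
e^*=\mathbb E[\gamma(g+y)\mid\mathcal G]=\xi+\gamma\,\mathbb E[y\mid\mathcal G].
$$

The coordinate $e^*_k$ depends only on the triples and $\kappa_1,\dots,\kappa_k$. It differs from $\xi_k$ only when $m_k=\kappa_k=1$, and then by at most $\gamma\beta\le\sigma/4$. By property 3, the play ending at $e^*$ is legal. Jensen's inequality gives $\mathbb EF(e^*)\le\mathbb EF(\gamma(g+y))$. ∎

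The online restriction cannot be dropped. A player who knew all the coins could solve a linear system and cancel the error in a generic low-dimensional subspace exactly, which would violate Lemma 2.2.

## 4. Exponential cancellation

A natural strategy uses each available coordinate to remove the residual along its weight row. This is Kaczmarz iteration, and it converges exponentially. Its early corrections, however, are much larger than $\beta$. We will split the initial error into small pieces and remove them in sequence, which keeps each correction small without losing the exponential rate.

### 4.1 Balanced sweeps

We first divide the coordinates into groups that each cover all the relevant directions.

**Lemma 4.1 (Halving).** *Let $P$ be an orthogonal projection. Suppose vectors $u_k$ in its range satisfy $\|u_k\|^2\le\ell$ and $Q=\sum_ku_ku_k^\top\succeq\lambda P$, where $\lambda\ge\ell$. Then the vectors can be split into two parts, each of whose sums $Q'$ satisfies*

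$$
\tfrac12\big(1-5\sqrt{\ell/\lambda}\big)Q\preceq Q'\preceq\tfrac12\big(1+5\sqrt{\ell/\lambda}\big)Q.
$$

*Proof.* We use Corollary 1.5 of Marcus, Spielman, and Srivastava [5]. It states that vectors with $\sum_ku_ku_k^\top=I$ and $\|u_k\|^2\le\epsilon$ split into two parts whose sums have norm at most $(2^{-1/2}+\sqrt\epsilon)^2$. For $\epsilon\le1$, this is at most $\frac12(1+5\sqrt\epsilon)$. Apply it to $Q^{-1/2}u_k$ on the range of $P$. The upper bound for each part gives the lower bound for the other. ∎

For a real vector $v_k$ with $\|v_k\|\le1$ and a complex number $\zeta$, define

$$
A_k(\zeta)=I-(1-\zeta)\delta_kv_kv_k^\top.
$$

Expanding the square shows that every complex vector $z$ satisfies

$$
\|A_k(\zeta)z\|^2\le\|z\|^2-\delta_k(1-|\zeta|^2)\,|v_k^\top z|^2.\tag{3}
$$

One pass through a group contracts by a constant factor if the order is random. The use of a random order to control triangular truncation follows Oswald and Zhou [6].

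**Lemma 4.2 (One sweep).** *Suppose $P\preceq\sum_{k\in H}v_kv_k^\top\preceq\Gamma P$, with $\Gamma\ge1$ and $\|v_k\|\le1$. Let $|\zeta|=1/2$ and $z=Pz$. Apply the matrices $A_k(\zeta)$, $k\in H$, to $z$ in uniformly random order. The result $z'$ satisfies*

$$
\mathbb E\|z'\|^2\le\Big(1-\frac\eta{9\Gamma^2}\Big)\|z\|^2.
$$

*Proof.* Let $z_k$ be the state just before step $k$. Put $q_k=v_k^\top z_k$ and $h_k=v_k^\top z$. Then $\|h\|^2\ge\|z\|^2$, and the Gram matrix $N=(v_j^\top v_k)$ has norm at most $\Gamma$. Writing $\prec$ for the order, we have

$$
h_k=q_k+(1-\zeta)\sum_{j\prec k}N_{kj}\delta_jq_j.
$$

Multiply by $\bar h_k$ and sum. With $s_j=\sum_{k\succ j}N_{jk}\bar h_k$, this gives

$$
\|h\|^2\le\big(\|h\|+\tfrac32\|s\|\big)\|q\|.\tag{4}
$$

Generate the order from independent uniform times. Given the time of $j$, the other indices follow it independently, with a common probability that is itself uniform on $[0,1]$. Separating the conditional mean and variance of $s_j$ yields

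$$
\mathbb E\|s\|^2\le\tfrac13\|(N-\operatorname{diag}N)\bar h\|^2+\tfrac16\sum_k(N^2)_{kk}|h_k|^2\le\Gamma^2\|h\|^2.
$$

Taking expectations in (4) and applying Cauchy–Schwarz gives $\mathbb E\|q\|^2\ge\|z\|^2/(2.5\Gamma)^2$. Each $q_k$ is independent of $\delta_k$. By (3), the expected decrease of the squared norm is at least $\frac34\eta\,\mathbb E\|q\|^2$, which proves the claim. ∎

### 4.2 A strategy with small corrections

For $G\subseteq[K]$, let $I_G$ be the coordinate projection onto $G$.

**Lemma 4.3 (Linear correction).** *There is a constant $A\ge2$, depending only on $\eta$, with the following property. Let $P$ be an orthogonal projection with $P_{kk}\le\ell$ for all $k$. Suppose*

$$
\tfrac p2P\preceq PI_GP\preceq2pP,\qquad p\ge A\ell>0.
$$

*Then there are a random order of $G$ and a random $K\times K$ matrix $Y=YP$ such that:*

1. *Row $k$ vanishes unless $k\in G$ and $\delta_k=1$. It depends only on the order and the coins of $G$ up to $k$.*
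2. *Every row has norm at most $A\sqrt\ell/p$, and $\|Y\|\le A/\sqrt p$.*
3. *The residual matrix $T=P+PY$ satisfies $\mathbb E[TT^\top]\preceq\exp(-p/(A\ell))\,P$.*

*Proof.* If $P=0$, take $Y=0$. Otherwise put $v_k=P_{:,k}/\sqrt\ell$, so that $\|v_k\|\le1$.

*The order.* Choose an integer $h\ge0$ with $2\cdot10^4\le p/(2^h\ell)<4\cdot10^4$. Apply Lemma 4.1 recursively, to depth $h$, to the vectors $P_{:,k}$, $k\in G$. Suppose a part at depth $i<h$ has sum within a factor two of $2^{-i}PI_GP$. Its next split then has relative error at most $0.05\cdot2^{(i+1-h)/2}$. These errors sum to less than $1/4$, so the factor-two bound persists at every depth. We obtain $2^h$ groups, each satisfying Lemma 4.2 with $\Gamma=2\cdot10^5$.

List the groups consecutively, ordering each one independently at random. Relabel the coordinates of $G$ as $1,\dots,m$ in this order. Define the matrix polynomials

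$$
U_i(\zeta)=A_i(\zeta)\cdots A_1(\zeta)P=\sum_{l\ge0}U_{i,l}\,\zeta^l.
$$

By (3),

$$
\|U_i(\zeta)\|\le1\qquad(|\zeta|=1).\tag{5}
$$

The factors are symmetric and commute with $P$, so transposition only reverses their order. Applying Lemma 4.2 to each group gives, for some $c_1=c_1(\eta)>0$,

$$
\mathbb E\|U_m(\zeta)^\top u\|^2\le\exp(-c_1p/\ell)\,\|Pu\|^2\qquad(|\zeta|=1/2).\tag{6}
$$

*The corrections.* Set $n=\lfloor c_1p/(4\ell)\rfloor$, which is positive when $A$ is large. The weights

$$
w_j=\frac2{n+1}\Big(1-\frac jn\Big)_+,\qquad j\ge0,
$$

sum to one. We store the error in a queue whose $j$th position initially holds the fraction $w_j$. An available coordinate advances every position's component along $v_i$ by one place and removes that component from the front. Formally,

$$
Z_{0,j}=w_jP,\qquad Z_{i,j}=Z_{i-1,j}-\delta_iv_iv_i^\top(Z_{i-1,j}-Z_{i-1,j+1}).
$$

All positions $j\ge n$ remain zero. Define

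$$
Y_{i,:}=-\delta_i\,v_i^\top Z_{i-1,0}/\sqrt\ell,
$$

and let the rows outside $G$ be zero. Property 1 and $Y=YP$ are immediate. Summing the recursion over $i$ and $j$ gives $T=\sum_jZ_{m,j}$. Induction on $i$ gives

$$
Z_{i,j}=\sum_{l\ge0}w_{j+l}U_{i,l}.\tag{7}
$$

*Row norms.* By (7), $Z_{i,0}$ is $2/(n+1)$ times a Fejér mean of $U_i$. That mean is an average of $U_i(\zeta)$ over the unit circle against a probability density. Hence (5) gives $\|Z_{i,0}\|\le2/(n+1)$. Each row of $Y$ therefore has norm at most

$$
\frac2{(n+1)\sqrt\ell}\le\frac{8\sqrt\ell}{c_1p}.
$$

*Operator norm.* Fix a real vector $z$ and a step with $\delta_i=1$. Put $s_j=v_i^\top Z_{i-1,j}z$. This step decreases $\sum_j\|Z_{i-1,j}z\|^2$ by at least

$$
\sum_j\big[2s_j(s_j-s_{j+1})-(s_j-s_{j+1})^2\big]=s_0^2=\ell\,(Yz)_i^2.
$$

Initially the sum is at most $\sum_jw_j^2\|z\|^2\le2\|z\|^2/(n+1)$. Thus $\|Y\|^2\le8/(c_1p)$.

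*Residual.* By (7), $T$ is a combination of $U_{m,0},\dots,U_{m,n-1}$ with coefficients in $[0,1]$. Cauchy's formula bounds $\|U_{m,l}^\top u\|$ by $2^l$ times the average of $\|U_m(\zeta)^\top u\|$ over $|\zeta|=1/2$. By (6),

$$
\mathbb E\|T^\top u\|^2\le4^n\exp(-c_1p/\ell)\|Pu\|^2\le\exp\big(-c_1p/(2\ell)\big)\|Pu\|^2.
$$

Taking $A=\max\{2\cdot10^4,\ 8/c_1\}$ completes the proof. ∎

### 4.3 The second-moment bound

Take $G=[K]$ and $p=1$. Given $Y$, each correction $(Yg)_k$ is Gaussian with variance $O(\ell)$. Truncating it at $\beta$ therefore has an effect of size $\exp(-c/\ell)$, the same order as the residual. We carry this out for a nested sequence of projections, which Section 6 will need.

**Theorem 4.4 (Exponential cancellation).** *There are constants $c\in(0,1)$ and $C$, depending only on $\sigma$ and $\rho$, with the following property. Let*

$$
I=P_0\succeq P_1\succeq\dots\succeq P_J\succeq P_{J+1}=0
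$$

*be orthogonal projections. Let $L_0=0$ and $1\le L_1\le\dots\le L_J$. If*

$$
(P_j)_{kk}\le c^j/L_j\qquad(1\le j\le J,\ 1\le k\le K),
$$

*then some up/down rule satisfies*

$$
\mathbb E[ee^\top]\preceq\Sigma:=C\sum_{j=0}^J\exp(-L_j)\,(P_j-P_{j+1}).
$$

*In particular, (1) holds for every orthogonal projection with diagonal at most $\ell$.*

*Proof.* Put $\ell_j=c^j/L_j$ and $p_j=2^{-j}$.

*Assigning coordinates.* Start with all coordinates. At step $j$, halve the remaining coordinates by Lemma 4.1, using the columns of $P_j$. Call one half $G_j$ and keep the other. The bounds obtained for $P_j$ also hold after compression to $P_{j+1}$. As long as the accumulated distortion is at most a factor two, the relative error at step $j$ is at most $5\sqrt{2^j\ell_j}$. For small $c$, these errors sum to at most $1/4$. We obtain disjoint sets $G_j$ with

$$
\tfrac{p_j}2P_j\preceq P_jI_{G_j}P_j\preceq2p_jP_j,\qquad p_j\ge A\ell_j.
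$$

Let $Y_j$ and $T_j$ come from Lemma 4.3, with independent orders.

*The strategy.* Let $\operatorname{clip}$ truncate each coordinate to $[-\beta,\beta]$. Define

$$
z_0=g,\qquad y^{(j)}=\operatorname{clip}(Y_jz_{j-1}),\qquad z_j=z_{j-1}+y^{(j)}.
$$

If the groups are visited in the order $G_1,\dots,G_J$, then $y=\sum_jy^{(j)}$ is a correction strategy, and $z_J=g+y$. Write $o_j=Y_jz_{j-1}-y^{(j)}$ for the truncated part. Then

$$
P_jz_j=T_jz_{j-1}-P_jo_j.\tag{8}
$$

*Lipschitz bounds.* Condition on all orders and coins. Each $z_j$ is then an odd Lipschitz function of $g$. Since $\|P_jI_{G_j}\|\le\sqrt{2p_j}$ and $Y_j=Y_jP_j$,

$$
\operatorname{Lip}(P_{j+1}z_j)\le\operatorname{Lip}(P_jz_j)\le(1+\sqrt2A)\operatorname{Lip}(P_jz_{j-1}).
$$

Hence $\operatorname{Lip}(P_jz_{j-1})\le(2A)^{j-1}$. It follows that $Y_jz_{j-1}$ is $(4A)^j$-Lipschitz, and each of its coordinates is $(4A)^j\sqrt{\ell_j}$-Lipschitz. These coordinates have mean zero. By Gaussian concentration, each exceeds $\beta$ in absolute value with probability at most

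$$
q_j=2\exp\Big(-\frac{\beta^2}{2(4A)^{2j}\ell_j}\Big).
$$

*The error of one stage.* For a random vector $z$, write $\|z\|_*=\|\mathbb E[zz^\top]\|^{1/2}$. This is a norm.

Almost everywhere, the gradient of $\langle u,o_j\rangle$ in $g$ is the transposed Jacobian of $Y_jz_{j-1}$ applied to the restriction of $u$ to the truncated coordinates. The Gaussian Poincaré inequality therefore gives

$$
\|o_j\|_*^2\le(4A)^{2j}q_j.
$$

The same inequality gives $\mathbb E_g\langle u,T_jz_{j-1}\rangle^2\le(2A)^{2j}\|T_j^\top u\|^2$. Averaging over the orders and coins yields

$$
\|T_jz_{j-1}\|_*^2\le(2A)^{2j}\exp\big(-p_j/(A\ell_j)\big).
$$

Both norms are thus at most $A_1^j\exp(-L_j/(A_1c)^j)$, for a constant $A_1$ independent of $c$. If $t=1/(A_1c)\ge2$, then $L_jt^j\ge L_j/2+tj/2$. By choosing $c$ small, we make both norms at most

$$
\epsilon_j=4^{-j}\exp(-L_j/2).
$$

By (8), $\|P_jz_j\|_*\le2\epsilon_j$.

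*The effect of later stages.* For $i\ge2$, the matrix $Y_i=Y_iP_{i-1}$ is independent of $z_{i-1}$. Hence

$$
\|y^{(i)}\|_*\le2A\,2^{i/2}\epsilon_{i-1}+\epsilon_i.
$$

Also $\|g\|_*=1$ and $\|y^{(1)}\|_*\le4A$. Summing over the stages after $j$ gives

$$
\|P_jz_J\|_*\le C\,2^{-j}\exp(-L_j/2)\qquad(0\le j\le J).
$$

Decompose any $u$ into the vectors $u_j=(P_j-P_{j+1})u$. The triangle and Cauchy–Schwarz inequalities give

$$
\mathbb E\langle u,z_J\rangle^2\le C\sum_j\exp(-L_j)\|u_j\|^2.
$$

Applying Theorem 3.3 to $F(e)=e^\top Me$, and enlarging $C$, we conclude that

$$
\mathbb E\min_{e\in\mathcal E}e^\top Me\le\operatorname{tr}(M\Sigma)\qquad\text{for every }M\succeq0.\tag{9}
$$

*One rule for all metrics.* A rule is a measurable map from the pairs to the simplex of distributions on $2^K$ patterns. Such maps form a convex, weak-\* compact set. Their second moments therefore form a compact convex set $\mathcal S$.

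Suppose no member of $\mathcal S$ is at most $\Sigma$. Then a symmetric matrix $M$ strictly separates $\mathcal S$ from $\{\Sigma-Q:Q\succeq0\}$. Separation forces $M\succeq0$ and $\min_{S\in\mathcal S}\operatorname{tr}(MS)>\operatorname{tr}(M\Sigma)$, contradicting (9).

Finally, for $\ell\le c$, statement (1) is the case $J=1$ with $L_1=c/\ell$. For $\ell>c$, independent stochastic rounding suffices. ∎

For the block in the introduction, $P=WW^\top$ has $\ell=1/K$. Theorem 4.4 and Lemma 2.2 give the claimed error $\exp(-\Theta(K))$.

## 5. Dynamic rounding with reuse

In the dynamic regime, $e$ is the error of one activation row. A block $W_b$ incurs the loss $\|e^\top W_b\|^2$, whose mean is linear in $\mathbb E[ee^\top]$. Bound (1) thus applies to all blocks at once.

**Corollary 5.1 (One row for every block).** *Let $P$ be an orthogonal projection with diagonal at most $\ell$. One rule satisfies, for every block $W_b$,*

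$$
\mathbb E\|e^\top W_b\|^2\le C\|(I-P)W_b\|_F^2+C\exp(-c/\ell)\,\|PW_b\|_F^2.
$$

*Proof.* Multiply (1) by $W_bW_b^\top$ and take the trace. ∎

The number of blocks does not appear. Some restriction on individual rows is needed, because no other choice can cancel the error of a row that is orthogonal to all the others. Mixed-precision quantizers give such outlier channels finer grids [7]. Allowing this gives a criterion for arbitrary blocks.

To *refine* channel $k$ is to multiply its pair by a deterministic number $t_k\in[0,1)$. The value zero leaves the channel unquantized. Normalize the blocks so that $\|W_b\|_F=1$, and define

$$
\operatorname{err}(h)=\inf\ \max_b\ \mathbb E\|e^\top\operatorname{diag}(t)W_b\|^2.
$$

The infimum ranges over rules and over $t\in[0,1]^K$ with at most $h$ entries different from one.

For $H\subseteq[K]$, let $W_b^H$ be $W_b$ with the rows in $H$ set to zero. The *joint rank* $r(\varepsilon,h)$ is the least dimension of a subspace $E$ for which some $H$ with $|H|\le h$ satisfies

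$$
\|(I-\Pi_E)W_b^H\|_F^2\le\varepsilon\qquad\text{for all }b.
$$

Here $\Pi_E$ is the orthogonal projection onto $E$.

**Theorem 5.2 (Criterion for reuse).** *Consider any finite family of normalized blocks, any integer $h\ge1$, and any $\varepsilon\in(0,1)$.*

1. *With the convention $\exp(-ch/0)=0$,*
$$
\operatorname{err}(2h)\le C\varepsilon+C\exp\big(-ch/r(\varepsilon,h)\big).
$$
2. *Under the density assumption of Lemma 2.2, if $\operatorname{err}(h)<\varepsilon^2$, then*
$$
r(\varepsilon,h)\le\frac{R_BK}{\log(1/\varepsilon)}.
$$

*Proof.* For the first claim, take $E$ and $H$ attaining $r=r(\varepsilon,h)$. Zeroing the coordinates in $H$ increases neither the dimension of $E$ nor the approximation errors. We may therefore assume that $E$ is supported outside $H$. If $r=0$, leave the channels in $H$ unquantized and round the others stochastically.

Otherwise we use Lemma 1 of Cohen et al. [8]. For a matrix with $r$ columns and any $\ell>0$, it provides row multipliers in $[0,1]$, at most $r/\ell$ of them different from one, that make every leverage score at most $\ell$. Apply it to a basis of $E$ with $\ell=r/h$, and then set $t_k=0$ on $H$. At most $2h$ channels are refined.

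The projection $P$ onto $\operatorname{diag}(t)E$ has diagonal at most $r/h$. Moreover,

$$
\|(I-P)\operatorname{diag}(t)W_b\|_F\le\|\operatorname{diag}(t)(I-\Pi_E)W_b^H\|_F\le\sqrt\varepsilon.
$$

Apply Corollary 5.1 to the blocks $\operatorname{diag}(t)W_b$.

For the second claim, take multipliers and a rule with all losses below $\varepsilon^2$. Let $P$ be the spectral projection of $\mathbb E[ee^\top]$ onto eigenvalues at most $\varepsilon$, and let $r$ be its rank. If $r>0$, Lemma 2.2 gives

$$
\varepsilon r\ge\mathbb E\|Pe\|^2\ge r\exp(-R_BK/r).
$$

Thus $r\le R_BK/\log(1/\varepsilon)$. Since $\mathbb E[ee^\top]\succeq\varepsilon(I-P)$, each block satisfies $\|(I-P)\operatorname{diag}(t)W_b\|_F^2\le\varepsilon$. Let $H$ be the set of refined channels. Zeroing those coordinates in the range of $P$ gives the required subspace. ∎

When $h$ is a fixed fraction of $K$, the two claims match up to constants. Relative error $\varepsilon^{\Theta(1)}$ on every block corresponds to joint rank $O(K/\log(1/\varepsilon))$. This answers the reuse question of [1] at the level of attainable error. In particular, it explains their Hadamard obstruction, in which each block has rank one but the joint rank is of order $K$.

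Adjacent levels cannot give these guarantees for every offset vector, since all coordinates but one may already lie on the grid. One further level on each side removes the need for random offsets.

**Corollary 5.3 (Arbitrary inputs).** *Draw the steps as in the running example. Fix $M\succeq0$, and let $\Sigma$ be as in Theorem 4.4. With probability at least $9/10$ over the steps, every $x\in\mathbb R^K$ has a rounding with $\widehat x_k\in d_k\mathbb Z$ and $|\widehat x_k-x_k|<2d_k$ such that*

$$
(\widehat x-x)^\top M(\widehat x-x)\le40\operatorname{tr}(M\Sigma).
$$

*Proof.* By (9) and Markov's inequality, with probability at least $9/10$ the optimal loss averaged over offsets is at most $10\operatorname{tr}(M\Sigma)$. Fix such steps and any $x$. Draw $u$ uniformly from $\prod_k[0,d_k)$. Both $u$ and $u+x$ have uniform offsets. Round each optimally, and let $\widehat x$ be the difference of the two results. Its error is the difference of the two errors, so its expected loss is at most $40\operatorname{tr}(M\Sigma)$. Some outcome attains this bound. ∎

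## 6. Static rounding

In the static regime, $e$ is the error of one stored weight column. Its expected product loss is $e^\top Me$, where $M$ is the input second moment [1]. Write

$$
\operatorname{OPT}(M)=\mathbb E\min_{e\in\mathcal E}e^\top Me.
$$

The rate in Lemma 2.2 is the average diagonal entry of the matrix $\log_+(M/\tau)$. A bound on its largest diagonal entry suffices to attain the water-filling error.

**Theorem 6.1 (Water-filling with adjacent levels).** *Let $\tau>0$ and $\Lambda=\max\{1,\log(\lambda_1/\tau)\}$. Let $c$ be the constant of Theorem 4.4. If, for some integer $J\ge1$,*

$$
\max_k\,[\log_+(M/\tau)]_{kk}\le c^J\Lambda^{-1/J},
$$

*then $\operatorname{OPT}(M)\le C\sum_i\min(\lambda_i,\tau)$.*

*Proof.* Put $q=\Lambda^{1/J}$ and $L_j=q^j$ for $1\le j\le J$. Let $P_j$ be the spectral projection onto eigenvalues with $\log(\lambda/\tau)>q^{j-1}$. Then $P_j\preceq q^{1-j}\log_+(M/\tau)$, so its diagonal is at most $c^j/L_j$.

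For $j\ge1$, every eigenvalue in the layer $P_j-P_{j+1}$ satisfies $\lambda\exp(-L_j)\le\min(\lambda,\tau)$. Every eigenvalue in the layer $I-P_1$ is at most $3\tau$. Apply (9). ∎

Optimizing $J$ allows a rate of order $\exp(-C\sqrt{\log\Lambda})$. For common spectra, even this loss disappears. Call $M$ *$\mu$-incoherent* if, for every $i$, the projection onto its leading $i$ eigenvectors has diagonal at most $\mu i/K$.

**Corollary 6.2 (Power-law and geometric spectra).** *Let $M$ be $\mu$-incoherent, and assume the density bound of Lemma 2.2.*

1. *If $\lambda_i=i^{-\alpha}$ with $\alpha>0$, then $\operatorname{OPT}(M)=\Theta(K^{1-\alpha})$.*
2. *If $\lambda_i=\vartheta^i$ with $0<\vartheta<1$, then $\operatorname{OPT}(M)=\exp(-\Theta(\sqrt K))$ as $K\to\infty$.*

*The implied constants depend only on $\sigma,\rho,B,\mu$, and $\alpha$ or $\vartheta$.*

*Proof.* For the first upper bound, take $L_j=j^2$. Let $P_j$ project onto the leading $\lfloor c^jK/(\mu j^2)\rfloor$ eigenvectors, continuing until this rank is zero. Layer $j$ has at most $K$ eigenvalues, each with index at least $c^{j+1}K/(\mu(j+1)^2)$. By (9),

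$$
\operatorname{OPT}(M)\le CK\sum_{j\ge0}\exp(-j^2)\Big(\frac{c^{j+1}K}{\mu(j+1)^2}\Big)^{-\alpha}=O(K^{1-\alpha}).
$$

For the lower bound, the arithmetic–geometric mean inequality gives

$$
\mathcal D_M(R_B)\ge K(\det M)^{1/K}\exp(-R_B)\ge\exp(-R_B)\,K^{1-\alpha}.
$$

For geometric spectra, apply (1) to the leading $\lceil\sqrt K\rceil$ eigenvectors. Both terms are $\exp(-\Omega(\sqrt K))$. Conversely, the water level at rate $R_B$ satisfies $\log(1/\tau)=O(\sqrt K)$, and $\mathcal D_M(R_B)\ge\tau$. ∎

For comparison, the spectral guarantee for sequential error compensation under incoherence has order $(\operatorname{tr}M^{1/2})^2/K$ on an unbounded grid [9]. That bound remains of order $1/K$ for all $\alpha>2$ and for geometric spectra.

## 7. Related work

Earlier guarantees differ mainly in what they assume about the matrix. The table compares them for balanced rank-$r$ problems.

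| Approach | Matrix | Randomness in the instance | Relative squared error |
|---|---|---|---|
| Null-space reduction [1] | Arbitrary | None | $O(r/K)$ |
| Gram–Schmidt walk [3, 4] | Arbitrary | None | $O(r/K)$ in every direction of the subspace |
| Gaussian discrepancy [11] | Independent entries | $Kr$ numbers | $\exp(-\Theta(K/r))$ |
| Sigma–delta modulation [14] | Low-pass filter | None; amplitude restricted | Exponential in the oversampling rate |
| Theorem 4.4 | Arbitrary | $2K$ numbers | $\exp(-\Omega(K/r))$ in every direction of the subspace |

**Worst-case balancing.** The Gram–Schmidt walk [3] gives sub-Gaussian rounding errors in polynomial time. Harshaw et al. [4] append an identity block to control a low-dimensional head and its complement together. Guo, Fang, and Lu [10] recently proved the Komlós conjecture. These guarantees are at the scale of a single row, and the equal-step example shows that a worst-case guarantee cannot go below that scale.

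**Random instances.** Lueker [2] proved exponentially small expected optima for scalar partition and subset-sum problems. Turner, Meka, and Rigollet [11] determined the discrepancy of independent Gaussian vectors when $r=o(K)$. The proportional regime is the symmetric binary perceptron [12]. Smoothed discrepancy results [13] add noise to every matrix entry. Here the row directions are never perturbed, and they may be repeated, sparse, or otherwise degenerate.

**Noise shaping and iterative projection.** Güntürk [14] obtained exponential accuracy for one-bit quantization of bandlimited signals by using the structure of the filter. Our strategy builds on randomized Kaczmarz iteration [15]. The polynomials $U_i$ are contractive versions of Blaschke–Potapov products. Repeated halving with the Marcus–Spielman–Srivastava theorem follows Nitzan, Olevskii, and Ulanovskii [16].

**Weight quantization.** GPTQ [17] and QuIP [9] compensate errors sequentially, and DiscQuant [18] uses discrepancy with adjacent levels. WaterSIC [19] approaches water-filling at high rate by adapting the steps to the metric and entropy-coding the resulting integers. Section 6 concerns a different constraint: the grids ignore the metric, and every weight moves to one of its two neighbors.

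## 8. Limitations and open problems

**Computation.** Our rule searches over rounding patterns, so the theorems describe the optimum rather than a fast kernel. Exponential accuracy may well require superpolynomial time. Vafa and Vaikuntanathan [20] prove hardness for related Gaussian balancing problems under lattice assumptions.

**Constants and scope.** The constants are independent of dimension but far too weak to predict errors at practical sizes, and we report no experiments. Bounds for individual blocks hold in expectation, as the dither reference does.

**Open Problem 8.1 (Sharp rate).** What is the best constant in the exponent of (1) for the running example? Can the hypothesis of Theorem 6.1 be replaced by $\max_k[\log_+(M/\tau)]_{kk}\le c$?

**Open Problem 8.2 (Random steps alone).** Does (1) hold when the offset fractions are fixed in $[1/4,3/4]$ and only the steps are random? Lemma 3.2 uses two degrees of freedom in each pair.

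## 9. Conclusion

With mildly random grids, the cancellation available to up/down rounding is exponential in the number of rows per output direction. It requires no randomness in the weights, and one rounded row can provide it to every block near a common low-dimensional subspace. The comparison theorem reduces upper bounds of this kind, for any convex loss, to the design of a continuous correction strategy.
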